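# A SHORT PROOF OF THE MINIMAX RATE FOR COMPOUND GAUSSIAN PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayes estimation of a signal of Sobolev smoothness observed in white noise. Zhao (2000) proved that a mixture of finite dimensional Gaussian priors yields the minimax rate when the mixing weights decay at most exponentially. She also proved that no Gaussian prior on the Sobolev space yields this rate.

We give a short proof of the theorem on mixtures, under the original hypotheses and with an explicit risk bound for every sample size. Jensen's inequality bounds the distance from the Bayes estimator to a linear estimator, for each realization of the data. The expectation of this bound involves only second moments.

The same inequality identifies exactly which mixing distributions yield the rate. We also give a short proof of the theorem on Gaussian priors.

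*Key words and phrases.* White noise, sieve priors, posterior mean, minimax rate, Jensen's inequality.

## 1. Introduction.

This paper concerns the mean squared error of the Bayes estimator for a compound, or sieve, prior. Such a prior selects a dimension $k$ with probability $a_k$, draws the first $k$ Fourier coefficients of the signal from independent normal distributions, and sets the others to zero. The main result of Zhao (2000), her Theorem 6.1, states that with suitable variances the Bayes estimator has the minimax rate on every Sobolev ball of the given smoothness, provided $a_k\ge A_1e^{-Ak}$.

We prove this result as Theorem 4.1. The idea is to compare the Bayes estimator with the linear estimator $\delta$ that comes from the untruncated Gaussian prior. The posterior weight of dimension $k$ is proportional to $a_ke^{-T_k/2}$, where $T_k/n$ dominates the squared distance from the $k$th component estimator to $\delta$. Thus the weights themselves penalize the distance that has to be controlled, and one line, display (4.6), bounds it.

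Zhao's proof splits the coordinates at a point depending on the unknown signal. Below that point she shows that the posterior inclusion probabilities are close to one, using fourth moment estimates and a union bound. A further lemma converts these probability estimates into risk bounds. Our proof needs none of these steps. We do retain her formula for the posterior weights and her use of $\delta$ as a benchmark, and we derive what we need about both.

Shen and Wasserman (2001) obtained posterior convergence rates for sieve priors from entropy bounds and small ball probabilities. For related priors, Arbel, Gayraud and Rousseau (2013), Yano and Komaki (2016) and Zhang and Gao (2020) bound the expected loss by combining prior mass estimates with tests. The argument here uses no tests, entropy bounds or small ball probabilities.

Babenko and Belitser (2010) and Johannes, Simoni and Schenk (2015) prove oracle results for other hierarchical priors on the dimension. The latter paper relies on tail bounds for noncentral chi-squared variables. Much of this later work treats unknown smoothness, a problem we do not address.

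The convexity step in (4.6) is a familiar device. For a normal mean with unit variance and marginal density $f$, it gives the bound $|E(\theta\mid y)-y|^2\le-\log(2\pi f(y)^2)$ used in empirical Bayes theory; see Jiang and Zhang (2009). In our problem the observation has infinite norm, and $\delta$ takes its place. Leung and Barron (2006) likewise bound an exponentially weighted average of a criterion by a single value of it plus a prior penalty; see also Dalalyan and Salmon (2012). There the criterion is an unbiased risk estimate, which is linked to the loss through Stein's identity. Our contribution is the observation that for Zhao's posterior weights the link is a pointwise inequality. We do not know of an earlier proof of her theorem along these lines.

Section 2 fixes the notation. Section 3 bounds the risk of $\delta$ and reproves Zhao's negative result for Gaussian priors. Section 4 proves the main theorem and states the exact condition on the weights, whose proof is in the Appendix. The complete proof of the main theorem consists of Section 3 through Proposition 3.1 and Section 4 through Theorem 4.1. It uses no result from the papers cited.

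## 2. Sequence model.

After expansion in an orthonormal basis, the white noise model becomes the observation of $Y=(y_1,y_2,\dots)$ with

$$y_i\overset{ind}{\sim}N(\theta_i,1/n),\qquad \theta=(\theta_i)\in\ell_2. \tag{2.1}$$

Write $P_\theta$ for the law of $Y$. These laws have the same null sets, so "almost surely" is unambiguous. The risk of an estimator is $R(\hat\theta,\theta)=E_\theta\|\hat\theta-\theta\|^2$, where $\|\cdot\|$ is the $\ell_2$ norm. The Bayes estimator is the posterior mean.

Fix $q>0$; Zhao assumes $q>1/2$. For $0<B<\infty$ let

$$E_q=\Big\{\theta:\sum_i i^{2q}\theta_i^2<\infty\Big\},\qquad E_q(B)=\Big\{\theta:\sum_i i^{2q}\theta_i^2\le B\Big\}.$$

The minimax risk over $E_q(B)$ is of order $n^{-2q/(2q+1)}$ [Pinsker (1980)]. Throughout we take $n\ge1$ and write

$$N=n^{1/(2q+1)},\qquad\text{so that}\qquad n^{-2q/(2q+1)}=N^{-2q}=N/n. \tag{2.2}$$

The $i$th unit vector is denoted by $e_i$.

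## 3. Gaussian priors.

Let $\tau_i^2=i^{-(2q+1)}$, so that $n\tau_i^2=(N/i)^{2q+1}$. Put

$$b_i=\frac{n\tau_i^2}{1+n\tau_i^2},\qquad \lambda_i=\log(1+n\tau_i^2),\qquad \delta=(b_iy_i)_{i\ge1}. \tag{3.1}$$

Then $\delta$ is the Bayes estimator when the $\theta_i$ are independent $N(0,\tau_i^2)$. The inequality $x/(1+x)\le\log(1+x)$ and a comparison of a decreasing series with an integral give

$$b_i^2\le b_i\le\lambda_i,\qquad \sum_i\lambda_i\le\int_0^\infty\log\big(1+(N/x)^{2q+1}\big)\,dx=c_qN, \tag{3.2}$$

where $c_q=\int_0^\infty\log(1+u^{-(2q+1)})\,du<\infty$.

The following is the rate-optimal case of Zhao's Theorem 5.1.

**PROPOSITION 3.1.** *If $\theta\in E_q(B)$, then $nR(\delta,\theta)\le(B+c_q)N$.*

PROOF. We have $(1-b_i)^2\le1-b_i\le\min\{1,(i/N)^{2q+1}\}\le(i/N)^{2q}$. Hence, by (3.2) and (2.2),

$$nR(\delta,\theta)=\sum_ib_i^2+n\sum_i(1-b_i)^2\theta_i^2\le c_qN+nN^{-2q}B=(B+c_q)N.\qquad\square$$

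As Zhao observed, the prior behind $\delta$ gives $E_q$ probability zero. Her Theorem 5.2 shows that no other Gaussian prior can repair this, which is the reason for turning to mixtures. We prove that theorem next, with a limit in place of her upper limit. As in her proof, we examine the bias at signals with one nonzero coordinate. The result is not used in Section 4.

Let $\pi$ be a Gaussian measure on the Hilbert space $E_q$, with mean $\mu$ and covariance matrix $\Sigma$. We regard $\Sigma$ as an operator on $\ell_2$ and use two standard facts. First, a Gaussian measure on a separable Hilbert space has a finite second moment [Kuo (1975)], so $\sum_i i^{2q}\Sigma_{ii}<\infty$. Second, the Bayes estimator is

$$\delta_\pi=\mu+S(Y-\mu),\qquad S=n\Sigma(I+n\Sigma)^{-1} \tag{3.3}$$

[Mandelbaum (1984)]. This is the scalar conjugate formula applied in an eigenbasis of $\Sigma$.

**THEOREM 3.1.** *For every Gaussian measure $\pi$ on $E_q$ and every $B>0$,*

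$$\lim_{n\to\infty}n^{2q/(2q+1)}\sup_{\theta\in E_q(B)}R(\delta_\pi,\theta)=\infty.$$

PROOF. The bias of $\delta_\pi$ is $(I-S)(\mu-\theta)$. The values of its $i$th coordinate at the two points $\theta=\pm\sqrt B\,i^{-q}e_i$ differ by $2\sqrt B\,i^{-q}(1-S_{ii})$. Therefore, for every $i$,

$$\sup_{\theta\in E_q(B)}R(\delta_\pi,\theta)\ge Bi^{-2q}(1-S_{ii})^2. \tag{3.4}$$

Fix $\varepsilon>0$ and let $m=\lceil\varepsilon N\rceil$. Choose $i\in\{m,\dots,2m-1\}$ to minimize $\Sigma_{ii}$. Since $0\le S\le n\Sigma$ and $n\le(m/\varepsilon)^{2q+1}$,

$$0\le S_{ii}\le\varepsilon^{-(2q+1)}m^{2q+1}\Sigma_{ii}\le\varepsilon^{-(2q+1)}\sum_{j\ge m}j^{2q}\Sigma_{jj}\longrightarrow0$$

as $n\to\infty$. Now (3.4) and $i<2m$ give $\liminf_n N^{2q}\sup_{\theta\in E_q(B)}R(\delta_\pi,\theta)\ge B(2\varepsilon)^{-2q}$. Let $\varepsilon\downarrow0$. $\square$

## 4. Mixtures of Gaussian priors.

Under $G_k$, let $\theta_1,\dots,\theta_k$ be independent with $\theta_i\sim N(0,\tau_i^2)$, and let $\theta_i=0$ for $i>k$. Given weights $a_k\ge0$ with $\sum_{k\ge1}a_k=1$, Zhao's prior is

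$$G=\sum_{k\ge1}a_kG_k. \tag{4.1}$$

It is carried by sequences with finitely many nonzero terms, so $G(E_q)=1$.

The posterior mean under $G_k$ is $\delta_k=(b_1y_1,\dots,b_ky_k,0,\dots)$. The marginal law of $Y$ under $G_k$ differs from $P_0$ only in that $y_i$ has variance $\tau_i^2+1/n$ for $i\le k$. Its density with respect to $P_0$ is therefore

$$\exp\Big\{\frac12\sum_{i\le k}(nb_iy_i^2-\lambda_i)\Big\}=\exp\Big\{\frac n2\sum_{i\ge1}b_iy_i^2\Big\}\,e^{-T_k/2},$$

where

$$T_k=\sum_{i\le k}\lambda_i+n\sum_{i>k}b_iy_i^2. \tag{4.2}$$

The series $\sum_ib_iy_i^2$ has finite expectation by (3.2), so it converges almost surely. The factor that does not depend on $k$ cancels in Bayes' formula. Thus the Bayes estimator for $G$ is

$$\hat\theta=\sum_kw_k\delta_k,\qquad w_k=\frac{a_ke^{-T_k/2}}{Z},\qquad Z=\sum_ka_ke^{-T_k/2}. \tag{4.3}$$

We can now prove the main theorem.

**THEOREM 4.1.** *Suppose that for some positive constants $A$ and $A_1$,*

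$$a_k\ge A_1e^{-Ak},\qquad k=1,2,\dots. \tag{4.4}$$

*Then for all $n\ge1$ and $B<\infty$,*

$$\sup_{\theta\in E_q(B)}R(\hat\theta,\theta)\le4(A+B+c_q)\,n^{-2q/(2q+1)}+\frac{4\log(1/A_1)}{n}. \tag{4.5}$$

*In particular, $\hat\theta$ attains the minimax rate on every ball $E_q(B)$.*

PROOF. Since $b_i^2\le b_i$, we have $n\|\delta_k-\delta\|^2=n\sum_{i>k}b_i^2y_i^2\le T_k$. Apply Jensen's inequality to the squared norm and then to the logarithm. For every $m$ this gives

$$n\|\hat\theta-\delta\|^2\le\sum_kw_kT_k\le2\log\sum_kw_ke^{T_k/2}=2\log\frac1Z\le T_m+2\log\frac1{a_m}. \tag{4.6}$$

The equality holds because $\sum_ka_k=1$, and the last step because $Z\ge a_me^{-T_m/2}$.

Let $\theta\in E_q(B)$ and take $m=\lfloor N\rfloor\ge1$. Then $\sum_{i>m}\theta_i^2\le BN^{-2q}=BN/n$. Since $E_\theta y_i^2=\theta_i^2+1/n$, (3.2) yields

$$E_\theta T_m=\sum_{i\le m}\lambda_i+\sum_{i>m}b_i+n\sum_{i>m}b_i\theta_i^2\le c_qN+n\sum_{i>m}\theta_i^2\le(B+c_q)N. \tag{4.7}$$

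By (4.4), $\log(1/a_m)\le AN+\log(1/A_1)$. Combining these bounds with Proposition 3.1, we obtain

$$nR(\hat\theta,\theta)\le2nE_\theta\|\hat\theta-\delta\|^2+2nR(\delta,\theta)\le4(A+B+c_q)N+4\log(1/A_1).\qquad\square$$

REMARK (The posterior distribution). The proof also controls the whole posterior. Given $k$ and $Y$, the $i$th coordinate has variance $b_i/n$ for $i\le k$. Hence, by (3.2),

$$n\int\|\psi-\delta\|^2\,G(d\psi\mid Y)=\sum_kw_k\Big(\sum_{i\le k}b_i+n\sum_{i>k}b_i^2y_i^2\Big)\le\sum_kw_kT_k.$$

Use this in place of the first inequality in (4.6). It follows that the right side of (4.5) also bounds $E_\theta\int\|\psi-\theta\|^2\,G(d\psi\mid Y)$ for $\theta\in E_q(B)$. By Markov's inequality, the posterior contracts at rate $n^{-q/(2q+1)}$, uniformly on $E_q(B)$.

Condition (4.4) becomes necessary as well as sufficient when the weights are replaced by their tail sums $\bar a_m=\sum_{k\ge m}a_k$.

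**THEOREM 4.2.** *Let $G$ be any prior of the form (4.1), and fix $0<B<\infty$. Then*

$$\limsup_{n\to\infty}n^{2q/(2q+1)}\sup_{\theta\in E_q(B)}R(\hat\theta,\theta)<\infty \tag{4.8}$$

*if and only if there are positive constants $A$ and $A_1$ such that $\bar a_m\ge A_1e^{-Am}$ for all $m\ge1$. In that case (4.5) holds.*

For example, the weights $a_{2^j}=2^{-j-1}$, $j\ge0$, yield the minimax rate although they vanish off the powers of two. A Poisson distribution for $k-1$ does not yield it.

## APPENDIX

PROOF OF THEOREM 4.2. (i) *Sufficiency.* Let $m=\lfloor N\rfloor$. Keep only the terms with $k\ge m$ in $Z$, and apply Jensen's inequality with the weights $a_k/\bar a_m$. This gives

$$2\log\frac1Z\le\sum_{k\ge m}\frac{a_k}{\bar a_m}T_k+2\log\frac1{\bar a_m}.$$

Substitute this for the last step of (4.6). The bound (4.7) holds with any $k\ge m$ in place of $m$, so (4.5) follows as before.

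(ii) *Necessity.* By (4.8) there are $C$ and $n_0$ such that $R(\hat\theta,\theta)\le CN^{-2q}$ for all $\theta\in E_q(B)$ and $n\ge n_0$. Choose $M\ge1$ so large that

$$M^{2q+1}\ge\max\{n_0,4/B\},\qquad CM^{-2q}\le B/16.$$

Given $m\ge1$, put

$$n=\lceil(Mm)^{2q+1}\rceil,\qquad t=\sqrt B\,m^{-q},\qquad\theta=te_m\in E_q(B).$$

Then

$$Mm\le N\le2Mm,\qquad 4\le nt^2\le2BM^{2q+1}m,\qquad R(\hat\theta,\theta)\le t^2/16. \tag{A.1}$$

Let $j$ be the first index with $a_j>0$. Every $T_k$ is nonnegative, so

$$0\le\log(1/Z)\le T_j/2+\log(1/a_j).$$

As in (4.7), $E_\theta T_j\le c_qN+nt^2$. Hence (A.1) gives $E_\theta\log(1/Z)\le Dm$, where

$$D=c_qM+BM^{2q+1}+\log(1/a_j)$$

does not depend on $m$. By (A.1) and the inequalities of Markov and Chebyshev, each of the events

$$\{|\hat\theta_m-t|>t/2\},\qquad\{|y_m-t|>t\},\qquad\{\log(1/Z)>4Dm\}$$

has $P_\theta$-probability at most $1/4$. With positive probability none of them occurs, and then (4.3) gives

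$$\frac t2\le|\hat\theta_m|=b_m|y_m|\sum_{k\ge m}w_k\le2t\,\frac{\bar a_m}{Z}\le2t\,\bar a_me^{4Dm}.$$

Thus $\bar a_m\ge\frac14e^{-4Dm}$ for every $m\ge1$. $\square$

## REFERENCES

ARBEL, J., GAYRAUD, G. and ROUSSEAU, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* **40** 549–570.

BABENKO, A. and BELITSER, E. (2010). Oracle convergence rate of posterior under projection prior and Bayesian model selection. *Math. Methods Statist.* **19** 219–245.

DALALYAN, A. S. and SALMON, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

JOHANNES, J., SIMONI, A. and SCHENK, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

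KUO, H.-H. (1975). *Gaussian Measures in Banach Spaces. Lecture Notes in Math.* **463**. Springer, Berlin.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

MANDELBAUM, A. (1984). All admissible linear estimators of the mean of a Gaussian distribution on a Hilbert space. *Ann. Statist.* **12** 1448–1466.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

SHEN, X. and WASSERMAN, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

YANO, K. and KOMAKI, F. (2016). Non-asymptotic Bayesian minimax adaptation. arXiv:1609.00940.

ZHANG, F. and GAO, C. (2020). Convergence rates of variational posterior distributions. *Ann. Statist.* **48** 2180–2207.

ZHAO, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.* **28** 532–552.
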